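# Self-Scaled Barrier Functions: An Elementary Proof of the Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hauser proved that a self-scaled barrier functional is isotropic exactly when it is, up to a constant, a positive combination of the logarithms of the characteristic functions of the irreducible parts of its cone, with equal weights on isomorphic parts. We give a short proof by calculus and linear algebra. In a first part we show, from the symmetry of third derivatives, that the Hessian of a self-scaled barrier and the Hessian of the logarithm of the characteristic function differ by a constant linear factor. The eigenspaces of this factor split the cone. This gives the known representation of all self-scaled barriers, isotropic or not. In a second part we deduce Hauser's theorem. No Jordan algebras, Lie theory or structure theory of symmetric cones are used.

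**Key words.** self-scaled barriers, symmetric cones, characteristic function, interior-point methods.

**AMS subject classification.** Primary: 90C25, 52A41. Secondary: 90C51.

## 1 Introduction

Nesterov and Todd [10, 11] introduced self-scaled barrier functionals in order to carry long-step primal-dual interior-point methods from linear programming over to semidefinite and second-order cone programming. These functionals are defined by axioms, which we recall in Section 2.1. Güler [2] connected the subject with the theory of symmetric cones and with the *characteristic function*

$$\varphi_K(x)=\int_{K^\sharp}\exp\{-\langle x;s\rangle\}\,ds$$

of a cone $K$ with dual $K^\sharp$.

Let $K=K_1\oplus\dots\oplus K_m$ be a decomposition into irreducible parts. Hauser [3] calls a self-scaled barrier $F$ for $K$ *isotropic* if it is invariant under those automorphisms of $K$ that are orthogonal for the inner product $F''(e)$, where $e$ is a given interior point. His main result [3, Theorem 4.12] states that $F$ is isotropic if and only if

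$$F(x)=c_0+\sum_{i=1}^m c_i\ln\varphi_{K_i}(x_i),\qquad c_1,\dots,c_m>0, \tag{1.1}$$

with $c_i=c_j$ whenever $K_i\cong K_j$. In particular, isotropy does not depend on $e$. His proof decomposes $F$ and restricts each summand to the orthant spanned by a frame. It then uses a spectral theorem from Jordan algebra theory [1] and a case distinction along the list of irreducible symmetric cones.

Hauser also conjectured that every self-scaled barrier has the form (1.1). This was proved in the papers of Hauser and Lim [5], Schmieta [12], and Hauser and Güler [4], which thereby offer a second route to his theorem. As is explained in [5], all three proofs rest on the fundamental formula $P(P(x)y)=P(x)P(y)P(x)$ and on a theorem of Koecher [8] that supplies generators for the connected automorphism group of a Euclidean Jordan algebra. Hildebrand [7] later characterized the same functions locally by convexity and the parallelism of $F'$ and $F'''$, again by way of Jordan algebras.

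In this article we prove both the representation (1.1) and Hauser's theorem directly from the axioms. As in [3, 4, 5], we compare $F$ with $G=\ln\varphi_K$. The simplification lies in how the comparison is made.

1. The operator $T=F''(x)^{-1}G''(x)$ does not depend on $x$. This follows by differentiating the invariance of $G''$ once and permuting three arguments (Lemma 3.1).
2. Each spectral projection $P$ of $T$ maps $K$ into itself, because $F$ does not increase along the rays $x+tPx$ (Lemma 3.2).

Hence $T$ is a scalar on each irreducible part, and (1.1) follows by integration (Theorem 3.3). We need no separate decomposition theorem for barriers, no scaling points, no polar decomposition and no fundamental formula. Nor do we need to know that $G$ is self-scaled. In Section 4 we deduce Hauser's theorem (Theorem 4.3). The facts collected in Section 2 are all known. We include their short proofs so that the whole argument can be checked here.

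We end with some notation. $E$ is a real vector space of finite dimension $n\ge1$, and $E^\sharp$ is its dual. The cone $K\subset E$ is always *regular*, that is, closed, convex, pointed and with non-empty interior $K^\circ$. Its dual is $K^\sharp=\{s\in E^\sharp:\langle x;s\rangle\ge0\ \forall x\in K\}$. Isomorphisms and automorphisms of cones are linear, and $I$ is the identity map. We regard a Hessian both as a map $E\to E^\sharp$ and as a bilinear form, $F''(x)[u,v]=\langle u;F''(x)v\rangle$.

## 2 Prerequisite results

### 2.1 Self-scaled barrier functionals

Let $F\in\mathcal C^3(K^\circ,\mathbb R)$ be a $\nu$-self-concordant logarithmically homogeneous barrier functional for $K$; see [9] or [3, Definition 2.1]. Of its defining properties we use only the following, valid for all $x\in K^\circ$:

- **(B1)** $F''(x)$ is positive definite.
- **(B2)** If $F''(x)[y-x,y-x]<1$, then $y\in K^\circ$.
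- **(B3)** $F(\tau x)=F(x)-\nu\ln\tau$ for all $\tau>0$.

The dual barrier $F_\sharp(s)=\max\{-\langle x;s\rangle-F(x):x\in K^\circ\}$ is a real-valued convex function on $K^{\sharp\circ}$, and so it is continuous there.

**Definition 2.1 (Nesterov–Todd).** $F$ is *self-scaled* if for all $x,w\in K^\circ$,

- **(S1)** $F''(w)x\in K^{\sharp\circ}$, and
- **(S2)** $F_\sharp(F''(w)x)=F(x)-2F(w)-\nu$.

From now on $F$ is a self-scaled barrier functional for $K$. Differentiation of (B3) gives Euler's identities

$$F'(x)=-F''(x)x,\qquad F'''(x)[x,u,v]=-2F''(x)[u,v]. \tag{2.1}$$

**Lemma 2.2.** *If $x\in K^\circ$ and $b\in\partial K$, then $f(t):=F(b+t(x-b))\to+\infty$ as $t\downarrow0$.*

*Proof.* Since $b\notin K^\circ$, property (B2) at the point $b+t(x-b)$ gives $t^2f''(t)\ge1$. Thus $f(t)+\ln t$ is convex on $(0,1]$, and hence bounded below. $\square$

**Lemma 2.3 (Nesterov–Todd [10]).** *$F''(w)K=K^\sharp$ for all $w\in K^\circ$. Consequently $F''(x)^{-1}F''(w)\in\operatorname{Aut}(K)$ for all $x,w\in K^\circ$.*

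*Proof.* By (S1), the convex set $F''(w)^{-1}K^{\sharp\circ}$ contains $K^\circ$. If it were larger, it would contain a point $b\in\partial K$. Let $x$ tend to $b$ along a segment in $K^\circ$. The left side of (S2) then has a finite limit, while the right side tends to $+\infty$ by Lemma 2.2. So $F''(w)K^\circ=K^{\sharp\circ}$, and we take closures. $\square$

### 2.2 Direct sums of cones

We write $K=\bigoplus_{i=1}^mK_i$ if $E=\bigoplus_i E_i$ for non-zero subspaces $E_i$, and $K=\sum_i K_i$ for cones $K_i\subset E_i$. Then $K_i=K\cap E_i$ is regular in $E_i$, and $K^\circ$ and $K^\sharp$ are the products of the $K_i^\circ$ and of the $K_i^\sharp$ respectively. The $E_i$-component of $x$ is denoted by $x_i$.

A cone is *irreducible* if it has no such decomposition with $m\ge2$. By induction on the dimension, $K$ has a decomposition into irreducible parts, and we fix one. The next lemma is the usual argument for its uniqueness; compare [4, Lemma 4.2 and Theorem 4.3].

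**Lemma 2.4.**

*i) Let $P$ be a linear projection of $E$ such that $P$ and $I-P$ map $K$ into itself. Then on each $E_i$ the map $P$ is zero or the identity.*

*ii) Every $\theta\in\operatorname{Aut}(K)$ permutes the cones $K_i$.*

*Proof.* i) Let $x\in K_i$ and $j\ne i$. The $E_j$-components of $Px$ and $(I-P)x$ lie in the pointed cone $K_j$ and add up to zero, so both vanish. Thus $P$ and $I-P$ map $K_i$ into itself. It follows that $K_i=PK_i+(I-P)K_i$ and $E_i=PE_i\oplus(I-P)E_i$. By irreducibility, one of these two subspaces is zero.

ii) Let $\pi_j$ be the projection $x\mapsto x_j$. Part i) applies to $\theta^{-1}\pi_j\theta$ and shows that its range $\theta^{-1}E_j$ is a sum of some of the $E_i$. These $m$ ranges are non-zero and independent, so each is a single $E_i$. $\square$

### 2.3 The characteristic function

Put $G_K:=\ln\varphi_K$ on $K^\circ$. The integral may be taken with respect to any Lebesgue measure on $E^\sharp$, since another choice only adds a constant to $G_K$. We abbreviate $G:=G_K$ and $G_i:=G_{K_i}$. The following properties are classical [1, Chapter I].

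**Lemma 2.5.**

*i) $G$ is smooth, and $G''(x)$ is positive definite.*

*ii) $G(\tau x)=G(x)-n\ln\tau$ for $\tau>0$. In particular, $G$ satisfies (2.1).*

*iii) If $A$ is an isomorphism of $K$ onto a regular cone $C$, then $G_C\circ A-G_K$ is constant, and hence*

$$G_C''(Ax)[Au,Av]=G_K''(x)[u,v]. \tag{2.2}$$

*iv) $G(x)-\sum_iG_i(x_i)$ is constant.*

*Proof.* For $x$ in a compact subset of $K^\circ$ we have $\langle x;s\rangle\ge\delta\|s\|$ on $K^\sharp$, with a fixed $\delta>0$. So the integral converges and may be differentiated under the integral sign. One finds that $G''(x)[u,u]$ is the variance of $\langle u;s\rangle$ under the probability density $\exp\{-\langle x;s\rangle\}/\varphi_K(x)$ on $K^\sharp$. This variance is positive for $u\neq0$. Parts ii) and iii) follow from the substitutions $s\mapsto\tau s$ and $s\mapsto A^*s$. Part iv) is Fubini's theorem. $\square$

## 3 Decomposition of self-scaled barrier functionals

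In this section we obtain the decomposition of $F$ and the form of its summands at the same time. The main step is the following lemma.

**Lemma 3.1.** *The operator $T(x):=F''(x)^{-1}G''(x)$ does not depend on $x\in K^\circ$.*

*Proof.* The map $x\mapsto T(x)$ is of class $\mathcal C^1$ and satisfies

$$G''(x)[u,v]=F''(x)[T(x)u,v]=F''(x)[u,T(x)v]. \tag{3.1}$$

Fix $x\in K^\circ$ and $u,v,w\in E$. Where no base point is written, it is $x$. For small $|t|$, Lemma 2.3 shows that

$$A_t:=F''(x)^{-1}F''(x+tw)\in\operatorname{Aut}(K),\qquad A_0=I.$$

The derivative $L$ of $A_t$ at $t=0$ is given by $F''[Ly,z]=F'''[y,z,w]$ for $y,z\in E$. In particular $Lx=-2w$, by (2.1).

By (2.2), the quantity $G''(A_tx)[A_tu,A_tv]$ is constant in $t$. Differentiating at $t=0$ and using (3.1), we get

$$\begin{aligned}
0&=G'''[u,v,Lx]+G''[u,Lv]+G''[Lu,v]\\
&=-2G'''[u,v,w]+F''[Tu,Lv]+F''[Lu,Tv].
\end{aligned}$$

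That is,

$$2G'''[u,v,w]=F'''[Tu,v,w]+F'''[u,Tv,w]. \tag{3.2}$$

The forms $F'''$ and $G'''$ are symmetric. Permuting $u,v,w$ in (3.2) therefore shows that any two of the three numbers

$$F'''[Tu,v,w],\qquad F'''[u,Tv,w],\qquad F'''[u,v,Tw]$$

have the sum $2G'''[u,v,w]$. So each of them equals $G'''[u,v,w]$.

On the other hand, let $\partial_wT$ be the derivative of $T$ in the direction $w$. Differentiating (3.1) in this direction gives

$$G'''[u,v,w]=F'''[Tu,v,w]+F''[(\partial_wT)u,v].$$

Hence the last term vanishes for all $u,v,w$. So the derivative of $T$ is zero throughout the connected set $K^\circ$. $\square$

**Lemma 3.2.** *Let $P$ be a linear projection of $E$ that is self-adjoint for each of the inner products $F''(z)$, $z\in K^\circ$. Then $PK\subset K$.*

*Proof.* Let $x\in K^\circ$ and $z_t:=x+tPx$ for $t\ge0$, so that $Pz_t=(1+t)Px$. As long as $z_t\in K^\circ$, identity (2.1) and the assumption on $P$ give

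$$\frac{d}{dt}F(z_t)=-F''(z_t)[z_t,Px]=-F''(z_t)[Pz_t,Px]=-(1+t)F''(z_t)[Px,Px]\le0.$$

By Lemma 2.2 the ray cannot reach $\partial K$. Therefore $Px=\lim_{t\to\infty}z_t/t\in K$. The claim follows since $K^\circ$ is dense in $K$. $\square$

**Theorem 3.3 (Representation of Self-Scaled Barriers; cf. [4, 5, 12]).** *Let $F$ be a self-scaled barrier functional for $K=\bigoplus_{i=1}^mK_i$, where the $K_i$ are irreducible. Then there are unique weights $c_1,\dots,c_m>0$ and a constant $c_0$ such that*

$$F(x)=c_0+\sum_{i=1}^mc_i\ln\varphi_{K_i}(x_i)\qquad\text{for all }x\in K^\circ. \tag{3.3}$$

*Proof.* By (3.1) and Lemma 2.5 i), the constant operator $T$ is self-adjoint and positive definite for every inner product $F''(z)$. So it is diagonalizable with positive eigenvalues.

Each spectral projection $P$ of $T$ is a real polynomial in $T$. Hence Lemma 3.2 applies to both $P$ and $I-P$, and by Lemma 2.4 i), $P$ is zero or the identity on each $E_i$. Thus $T$ acts on $E_i$ as a positive scalar, which we call $1/c_i$.

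For $x\in K^\circ$ and $h\in E_i$, Euler's identity for $F$ and for $G$, together with Lemma 2.5 iv), gives

$$F'(x)[h]=-F''(x)[x,h]=-c_iG''(x)[x,h]=c_iG'(x)[h]=c_iG_i'(x_i)[h].$$

So $F(x)-\sum_ic_iG_i(x_i)$ has zero derivative, which proves (3.3). The weights are unique because replacing $x_i$ by $\tau x_i$ changes $F$ by $-c_i\dim E_i\,\ln\tau$. $\square$

**Remark 3.4.** The argument borrows two familiar ideas from Riemannian geometry. The permutation step in Lemma 3.1 is the one that proves uniqueness of the Levi-Civita connection. Indeed, (3.2) says that $G''$ is parallel for the Levi-Civita connection of $F''$, in line with the fact that invariant metrics on a symmetric space share one connection [6, Chapter IV]. Splitting a space along the eigenspaces of a parallel symmetric tensor is a classical idea of Eisenhart and de Rham. Parallel tensors of barriers are studied in [7], where a central element of a Jordan algebra plays the part of $T^{-1}$.

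## 4 Classification of isotropic self-scaled barrier functionals

It remains to find the weights for which (3.3) is isotropic. Each $e\in K^\circ$ defines a Euclidean structure on $E$. By Theorem 3.3 it is given by

$$(u;v)_e:=F''(e)[u,v]=\sum_{i=1}^mc_i\,G_i''(e_i)[u_i,v_i]. \tag{4.1}$$

Let $\mathcal O_e(K)$ be the group of automorphisms of $K$ that preserve this inner product.

**Definition 4.1 (Hauser).** $F$ is *isotropic* for the Euclidean structure defined by $e$ if $F\circ\theta=F$ for all $\theta\in\mathcal O_e(K)$. It is *strongly self-scaled* if $F\circ\theta-F$ is constant for each $\theta\in\operatorname{Aut}(K)$.

We need the well-known fact that the parts of $K$ are homogeneous.

**Lemma 4.2.** *$\operatorname{Aut}(K_i)$ acts transitively on $K_i^\circ$.*

*Proof.* Let $\Gamma=\prod_i\operatorname{Aut}(K_i)$ and $x\in K^\circ$. By Lemma 2.3 and the block form (4.1), we have $F''(x)^{-1}F''(w)\in\Gamma$ for all $w\in K^\circ$. The $\mathcal C^1$ map $w\mapsto F''(x)^{-1}F''(w)x$ fixes $x$, and by (2.1) its derivative there is $-2I$. By the inverse function theorem, the orbit $\Gamma x$ contains a neighbourhood of $x$. So all orbits in $K^\circ$ are open, and since $K^\circ$ is connected there is only one. $\square$

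We can now prove the main theorem.

**Theorem 4.3 (Classification of Isotropic Self-Scaled Barriers; Hauser [3]).** *Let $F$ be a self-scaled barrier functional for $K=\bigoplus_{i=1}^mK_i$, where the $K_i$ are irreducible. The following are equivalent:*

*i) $F$ is isotropic for the Euclidean structure defined by some $e\in K^\circ$.*

*ii) $F(x)=c_0+\sum_ic_i\ln\varphi_{K_i}(x_i)$, where $c_0\in\mathbb R$, $c_1,\dots,c_m>0$, and $c_i=c_j$ whenever $K_i\cong K_j$.*

*iii) $F$ is strongly self-scaled.*

*iv) $F$ is isotropic for the Euclidean structure defined by every $e\in K^\circ$.*

*Proof.* i) ⇒ ii). Write $F$ as in (3.3). Suppose that $K_i\cong K_j$ with $i\neq j$, and let $d=\dim E_i=\dim E_j$. By Lemma 4.2 there is an isomorphism $A:K_i\to K_j$ with $Ae_i=e_j$. Put $r=\sqrt{c_i/c_j}$. For $u,v\in E_i$, equations (4.1) and (2.2) give

$$(rAu;rAv)_e=c_jr^2\,G_j''(Ae_i)[Au,Av]=c_i\,G_i''(e_i)[u,v]=(u;v)_e.$$

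Define $\theta$ to be $rA$ on $E_i$, $(rA)^{-1}$ on $E_j$, and the identity on the other summands. The summands are mutually orthogonal, so $\theta\in\mathcal O_e(K)$. The point $\theta e$ arises from $e$ by replacing $e_i$ with $r^{-1}e_i$ and $e_j$ with $re_j$. By isotropy and Lemma 2.5 ii),

$$0=F(\theta e)-F(e)=d\,(c_i-c_j)\ln r=\tfrac d2\,(c_i-c_j)(\ln c_i-\ln c_j).$$

Hence $c_i=c_j$.

ii) ⇒ iii). Let $\theta\in\operatorname{Aut}(K)$. By Lemma 2.4 ii) there is a permutation $\sigma$ with $\theta K_i=K_{\sigma(i)}$, and so $c_{\sigma(i)}=c_i$. By Lemma 2.5 iii),

$$F(\theta x)=c_0+\sum_ic_i\,G_{\sigma(i)}(\theta x_i)=F(x)+\text{const}.$$

iii) ⇒ iv). We use an orbit argument as in [3, Theorem 4.15]. Let $e\in K^\circ$ and $\theta\in\mathcal O_e(K)$, with $F\circ\theta=F+c$. Then $F(\theta^ke)=F(e)+kc$ for all $k\in\mathbb Z$. The points $\theta^ke$ all have the same norm, and the convex function $F$ is bounded below on bounded subsets of $K^\circ$. Hence $c=0$.

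iv) ⇒ i) is trivial. $\square$

**Remark 4.4.** The equivalence of i), ii) and iv) is Theorem 4.12 of [3]. There the parts carry double indices that group them by isomorphism class, the constant $c_0$ is distributed over the summands, and the measures defining the $\varphi_{K_i}$ are normalized by the Euclidean structure, which affects only $c_0$. The equivalence with iii) is Theorem 4.15 of [3]. The case $m=1$, combined with Theorem 3.3, gives Conjecture 4.18 of [3].

**Remark 4.5.** As in Hauser's theorem, $F$ is assumed to be self-scaled throughout; for the weights that actually produce a self-scaled barrier, see [4]. Axioms (S1) and (S2) entered our argument only through Lemma 2.3. The conclusions of Theorems 3.3 and 4.3 therefore hold for every $F\in\mathcal C^3(K^\circ,\mathbb R)$ that satisfies (B1)–(B3) and $F''(w)K=K^\sharp$ for all $w\in K^\circ$.
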